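\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def\R{{\mathbb R}}
\def\cH{{\mathcal H}}
\def\hJ{\hat{J}}

\title{\bf A short proof of existence and optimality conditions for the design of Vlasov-Poisson equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the result of Borz\`i, Infante and Mascali that optimal external fields for equilibria of the Vlasov-Poisson system exist and satisfy a first-order optimality system. The logarithm of the ratio of two equilibrium densities is tested against two functions of zero mean. The first test yields uniqueness and stability of the equilibrium, and hence an optimal control. The second yields an exact formula for the increment of the cost, and hence the optimality system. Neither the implicit function theorem nor differentiability of the control-to-state map is used, and no restriction on the size of the domain is needed.
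\end{abstract}

\section{Introduction}
\label{sec:intro}

A plasma in thermal equilibrium can be concentrated in a prescribed region by a static electric field. Borz\`i, Infante and Mascali \cite{BIM} proposed to select this field by minimizing the mean value of a `valley' function with respect to the particle density, plus a Sobolev cost of the external potential, subject to the normalized Poisson-Boltzmann equation. Their main result has two parts: for three classes of admissible potentials an optimal control exists \cite[Theorem 3.2]{BIM}, and every optimal control solves an optimality system \cite[Theorem 4.1]{BIM}. We prove both parts, as Theorems \ref{thm:exist} and \ref{thm:opt} below.

The argument in \cite{BIM} rests on the differentiability of the control-to-state map. After uniqueness of the state is obtained by comparison, the equation is rewritten with a Green's function and the implicit function theorem is applied, assuming that the Poincar\'e constant satisfies $c_\Omega<4$. Existence of a minimizer is then shown by two different compactness arguments, depending on the class of controls. Finally, the gradient is computed from the chain rule and the linearized state equation, under the further assumption $|\Omega|\ge 1$.

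Our proof uses instead that the logarithm of an equilibrium density is, up to a constant, a linear function of the potentials. This gives one identity between any two equilibria, Lemma \ref{lem:id}, with the following consequences: 1) Uniqueness and $L^2$ Lipschitz dependence of the density come from a single inequality; 2) One compactness argument covers all three classes of controls; 3) The gradient is read off from an exact increment formula, without the implicit function theorem, the linearized state equation, or any smoothness of the nonlinearity as a map between function spaces; 4) Both conditions on the size of $\Omega$ disappear. No result of \cite{BIM} is used. The differentiability of the control-to-state map \cite[Theorem 3.1]{BIM} is recovered at the end as a by-product.

One point about the statement requires care. The optimality system of \cite{BIM} is written in terms of the partial derivatives of the normalized density $\Phi$, and we prove it in this form. In \cite{BIM}, however, these derivatives are evaluated as multiplication by $\Phi^2-\Phi$, whereas the normalization makes them nonlocal operators. With the pointwise expression the statement is false, as we show in Section \ref{sec:opt}. The correct derivatives appear in the later work of Borz\`i, Infante, Mascali and Scida \cite[Section 7]{BIMS}, where the system is derived formally from a Lagrangian. One could also insert them in the standard implicit function argument \cite{Tr}. This would still require the steps listed in 3), as well as a separate continuity argument for box-constrained controls, whose minimizing sequences are not a priori compact in $L^\infty$.

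Several of our ingredients are known. The variational construction of the equilibrium is due to Gogny and Lions \cite{GL} and Desvillettes and Dolbeault \cite{DD}; we follow the version in \cite[Section 5]{BIMS} and keep track of one constant. Uniqueness by monotonicity is proved in \cite[Section 4]{BIMS}, by differentiating along a segment of potentials, and testing with a difference of densities is familiar from mean field games \cite{LL}. The variance structure of the linearized operator appears in \cite{BIMS,LinLyu}. The idea of differentiating a cost by means of the adjoint equation and a continuity estimate for the state, without differentiating the state, was developed for shape optimization by Ito, Kunisch and Peichl \cite{IKP}. Our contribution is the increment formula \eqref{eq:incr}, together with the observation that its remainder is dominated by the same entropy term that proves uniqueness.

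In Section \ref{sec:model}, we construct the equilibria and prove the basic identity and the stability estimate. Section \ref{sec:control} contains the control problem and the existence of its solutions. In Section \ref{sec:opt}, we derive the optimality system. A short conclusion follows.

\section{The Poisson-Boltzmann equation and its solutions}
\label{sec:model}

Let $\Omega\subset\R^n$, $n\le 3$, be a bounded domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. Besides basic properties of Sobolev spaces, we use two facts on the linear Poisson equation. If $z\in H^1_0(\Omega)$ is a weak solution of $-\Delta z=f\in L^2(\Omega)$, then
\begin{gather}
\|z\|_\infty\le C_\Omega\,\|f\|, \label{eq:Linf}\\
z\in H^2(\Omega)\quad\text{if $\Omega$ is convex or of class $C^{1,1}$}; \label{eq:H2}
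\end{gather}
see \cite[Theorem 8.16]{GT} and \cite[Theorems 2.2.2.3 and 3.2.1.2]{Gr}. The domain in \cite{BIM} is convex and smooth, so both facts apply to it.

Let $u$ be the external potential and $U$ the self-consistent one. A Maxwellian $(2\pi)^{-n/2}\rho(x)\,e^{-|v|^2/2}$ is a stationary solution of the Vlasov equation with force $-\nabla(U+u)$ when $\log\rho+U+u$ is constant. For unit mass this means
\begin{equation}
\rho=\Phi(U,u):=\frac{e^{-(U+u)}}{\int_\Omega e^{-(U+u)}\,dx},
\label{eq:Phi}
\end{equation}
and the Poisson equation becomes
\begin{equation}
-\Delta U=\Phi(U,u)\quad\text{in }\Omega,\qquad U=0\quad\text{on }\partial\Omega .
\label{eq:PB}
\end{equation}
All admissible controls will be bounded, so we take $u\in L^\infty(\Omega)$. By a solution of \eqref{eq:PB} we mean a weak solution $U\in H^1_0(\Omega)\cap L^\infty(\Omega)$. By \eqref{eq:Linf}, this includes every solution in $H^2(\Omega)\cap H^1_0(\Omega)$.

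\begin{theorem}
\label{thm:state}
For every $M>0$ there is a constant $B_M$, depending only on $M$ and $\Omega$, such that for $\|u\|_\infty\le M$ problem \eqref{eq:PB} has a solution with $\Phi(U,u)\le B_M$.
\end{theorem}

\begin{proof}
For $W\in H^1_0(\Omega)$ put
$$
Z(W):=\int_\Omega e^{-(W+u)}\,dx\in(0,\infty],\qquad E(W):=\tfrac12\|\nabla W\|^2+\log Z(W).
$$
The inequalities of Jensen and Poincar\'e give, with $c=c(\Omega)$,
$$
\log Z(W)\ge\log|\Omega|-M-c\,\|\nabla W\|,
$$
while $E(0)\le\log|\Omega|+M$. On the set $\{E\le E(0)\}$ we therefore have $\frac12\|\nabla W\|^2-c\|\nabla W\|\le 2M$. Thus this set is bounded in $H^1_0(\Omega)$, and on it $Z\ge Z_M>0$, where $Z_M$ depends only on $M$ and $\Omega$.

Since $E(|W|)\le E(W)$, this set contains a minimizing sequence $W_k\ge0$. A subsequence converges weakly in $H^1_0(\Omega)$ and a.e.\ to some $U\ge 0$. By dominated convergence $Z(W_k)\to Z(U)$, so $U$ minimizes $E$, and $\Phi(U,u)\le e^M/Z_M=:B_M$. Differentiating $E(U+t\varphi)$ at $t=0$, for $\varphi\in C_c^\infty(\Omega)$, gives \eqref{eq:PB}. Finally, $U$ is bounded by \eqref{eq:Linf}.
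\end{proof}

Next, we compare two equilibria. Let $U$ and $\tilde U$ be solutions for the potentials $u,\tilde u\in L^\infty(\Omega)$, with densities $\rho$ and $\tilde\rho$. Throughout the paper we write
$$
\delta u:=\tilde u-u,\qquad \delta U:=\tilde U-U,\qquad \delta\rho:=\tilde\rho-\rho,\qquad \ell:=\log\tilde\rho-\log\rho .
$$
These functions are bounded, $-\Delta\,\delta U=\delta\rho$, and $\int_\Omega\delta\rho\,dx=0$.

\begin{lemma}
\label{lem:id}
Let $z\in H^1_0(\Omega)$ and $f\in L^2(\Omega)$ satisfy $-\Delta z=f$ and $\int_\Omega f\,dx=0$. Then
\begin{equation}
(f,\ell)+(z,\delta\rho)=-(f,\delta u).
\label{eq:id}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Phi}, the function $\ell+\delta U+\delta u$ is constant, hence orthogonal to $f$. Moreover, $(f,\delta U)=(\nabla z,\nabla\delta U)=(z,\delta\rho)$.
\end{proof}

Our first choice of test function is $f=\delta\rho$.

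\begin{theorem}
\label{thm:stab}
The solution of \eqref{eq:PB} is unique. If $\|u\|_\infty,\|\tilde u\|_\infty\le M$, then
\begin{equation}
\|\delta\rho\|\le B_M\,\|\delta u\|,\qquad (\delta\rho,\ell)\le B_M\,\|\delta u\|^2 .
\label{eq:stab}
\end{equation}
\end{theorem}

\begin{proof}
Let $B$ be any common upper bound of $\rho$ and $\tilde\rho$. The logarithm has slope at least $1/B$ on $(0,B]$, so $(\delta\rho)^2\le B\,\ell\,\delta\rho$. Take $(z,f)=(\delta U,\delta\rho)$ in \eqref{eq:id}. Since $(\delta U,\delta\rho)=\|\nabla\delta U\|^2\ge0$, we get
$$
B^{-1}\|\delta\rho\|^2\le(\delta\rho,\ell)\le\|\delta\rho\|\,\|\delta u\| .
$$
If $\delta u=0$, then $\delta\rho=0$ and hence $\delta U=0$, which is uniqueness. By Theorem \ref{thm:state} we may now take $B=B_M$, and \eqref{eq:stab} follows.
\end{proof}

\section{Existence of optimal control fields}
\label{sec:control}

We denote by $S(u)$ the solution of \eqref{eq:PB}. Given a valley function $V\in L^\infty(\Omega)$ and a weight $\alpha>0$, the design problem of \cite{BIM} reads, in reduced form,
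\begin{equation}
\min_{u\in D(\Omega)}\hJ(u),\qquad
\hJ(u):=\int_\Omega V\,\Phi(S(u),u)\,dx+\frac{\alpha}{2}\,\|u\|_{\cH}^2 .
\label{eq:J}
\end{equation}
The control space $\cH$ and the admissible set $D(\Omega)$ are chosen in one of three ways:
\begin{enumerate}
\item $n=1$, $\cH=H^1(\Omega)$, and $D(\Omega)=H^1_0(\Omega)$;
\item $n=2,3$, $\cH=H^1(\Omega)$, and $D(\Omega)=\{v\in H^1_0(\Omega):M_1\le v\le M_2\text{ a.e.}\}$, with constants $M_1,M_2$ for which this set is not empty;
\item $n=2,3$, $\cH=H^2(\Omega)$, and $D(\Omega)=H^2_0(\Omega)$.
\end{enumerate}
We use only the following common property, whose last clause is the Sobolev embedding in cases 1 and 3 and is immediate in case 2.
\begin{itemize}
\item[(D)] The set $D(\Omega)\subset H^1_0(\Omega)$ is nonempty, convex and closed in $\cH$, and its $\cH$-bounded subsets are bounded in $L^\infty(\Omega)$.
\end{itemize}

\begin{theorem}
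\label{thm:exist}
In each of the three cases, problem \eqref{eq:J} has a solution.
\end{theorem}

\begin{proof}
Since $\hJ(u)\ge-\|V\|_\infty+\frac\alpha2\|u\|_\cH^2$, a minimizing sequence $(u_k)$ is bounded in $\cH$, and by (D) also in $L^\infty(\Omega)$. A subsequence converges weakly in $\cH$ to some $u\in D(\Omega)$, and strongly in $L^2(\Omega)$ by Rellich's theorem. By \eqref{eq:stab}, $\Phi(S(u_k),u_k)\to\Phi(S(u),u)$ in $L^2(\Omega)$. The norm of $\cH$ is weakly lower semicontinuous, so $\hJ(u)\le\liminf_k\hJ(u_k)$.
\end{proof}

\section{The optimality system}
\label{sec:opt}

Fix $u\in L^\infty(\Omega)$, let $U=S(u)$ and $\rho=\Phi(U,u)$, and define
\begin{equation}
Qh:=\rho\,\big(h-(\rho,h)\big),\qquad h\in L^2(\Omega).
\label{eq:Q}
\end{equation}
Then $\int_\Omega Qh\,dx=0$, and consequently
$$
(Qh,k)=\int_\Omega\rho\,\big(h-(\rho,h)\big)\big(k-(\rho,k)\big)\,dx .
$$
Thus $Q$ is a bounded, symmetric and nonnegative operator on $L^2(\Omega)$. For bounded $h$, the quotient rule in \eqref{eq:Phi} gives
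\begin{equation}
\partial_U\Phi(U,u)\,h=\partial_u\Phi(U,u)\,h=-Qh .
\label{eq:dPhi}
\end{equation}
We need \eqref{eq:dPhi} only to state the result in the notation of \cite{BIM}. We begin with the adjoint equation.

\begin{lemma}
\label{lem:adj}
For every $V\in L^\infty(\Omega)$, the equation
\begin{equation}
-\Delta p+Qp=QV
\label{eq:adj}
\end{equation}
has a unique weak solution $p\in H^1_0(\Omega)$. The function $w:=V-p-(\rho,V-p)$ satisfies, with $K$ independent of $V$,
$$
-\Delta p=Q(V-p)=\rho w,\qquad \int_\Omega\rho w\,dx=0,\qquad \|w\|_\infty\le K\,\|V\|_\infty .
$$
\end{lemma}

\begin{proof}
The form $a(p,\varphi):=(\nabla p,\nabla\varphi)+(Qp,\varphi)$ is an equivalent scalar product on $H^1_0(\Omega)$. By the Riesz theorem, the relation
\begin{equation}
a(Ph,\varphi)=(Qh,\varphi),\qquad\varphi\in H^1_0(\Omega),
\label{eq:P}
\end{equation}
defines a bounded linear operator $P:L^2(\Omega)\to H^1_0(\Omega)$, and $p=PV$ is the unique solution. The identities follow from \eqref{eq:Q}. The bound follows from \eqref{eq:Linf}, which gives $\|p\|_\infty\le C_\Omega\|Q(V-PV)\|$.
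\end{proof}

Our second choice of test function is $f=\rho w$.

\begin{lemma}
\label{lem:incr}
Let $V$ and $w$ be as in Lemma \ref{lem:adj}, and let $\|u\|_\infty,\|\tilde u\|_\infty\le M$. Then
\begin{equation}
\big|(V,\delta\rho)+(\rho w,\delta u)\big|\le B_M\,\|w\|_\infty\,\|\delta u\|^2 .
\label{eq:rem}
\end{equation}
\end{lemma}

\begin{proof}
Since $V-p-w$ is constant, we have $(V,\delta\rho)=(p,\delta\rho)+(w,\delta\rho)$. Taking $(z,f)=(p,\rho w)$ in \eqref{eq:id} gives $(p,\delta\rho)=-(\rho w,\ell)-(\rho w,\delta u)$. Hence
\begin{equation}
(V,\delta\rho)+(\rho w,\delta u)=(w,\;\delta\rho-\rho\,\ell).
\label{eq:incr}
\end{equation}
The inequality $\log s\le s-1$, at $s=\tilde\rho/\rho$ and at $s=\rho/\tilde\rho$, yields $\rho\,\ell\le\delta\rho\le\tilde\rho\,\ell$, that is,
\begin{equation}
0\le\delta\rho-\rho\,\ell\le\ell\,\delta\rho .
\label{eq:log}
\end{equation}
So the right-hand side of \eqref{eq:incr} has modulus at most $\|w\|_\infty\,(\delta\rho,\ell)$, and \eqref{eq:stab} completes the proof.
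\end{proof}

The optimality system now follows.

\begin{theorem}
\label{thm:opt}
In any of the three cases, let $u\in D(\Omega)$ be a global or local solution of \eqref{eq:J}, and let $U=S(u)$. Then there is a unique $p\in H^1_0(\Omega)\cap L^\infty(\Omega)$ such that
\begin{equation}
\begin{aligned}
-\Delta U-\Phi(U,u)&=0&&\text{in }\Omega,\\
-\Delta p-\partial_U\Phi(U,u)\,p&=-\partial_U\Phi(U,u)\,V&&\text{in }\Omega,\\
(\mu+\alpha u,\,v-u)_\cH&\ge0&&\text{for all }v\in D(\Omega),
\end{aligned}
\label{eq:OS}
\end{equation}
where $\mu\in\cH$ is defined by
$$
(\mu,v)_\cH=\big(\partial_u\Phi(U,u)\,(V-p),\,v\big),\qquad v\in\cH .
$$
If $\Omega$ is convex or of class $C^{1,1}$, then $U,p\in H^2(\Omega)\cap H^1_0(\Omega)$.
\end{theorem}

\begin{proof}
By \eqref{eq:dPhi}, the second equation is \eqref{eq:adj}. Lemma \ref{lem:adj} provides $p$ and shows that $(\mu,v)_\cH=-(\rho w,v)$. For $\tilde u$ in an $\cH$-bounded subset of $D(\Omega)$, property (D) and \eqref{eq:rem} give
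\begin{equation}
\begin{aligned}
\hJ(\tilde u)-\hJ(u)&=(V,\delta\rho)+\alpha\,(u,\delta u)_\cH+\frac\alpha2\,\|\delta u\|_\cH^2\\
&=(\mu+\alpha u,\,\delta u)_\cH+O\big(\|\delta u\|_\cH^2\big).
\end{aligned}
\label{eq:exp}
\end{equation}
Take $\tilde u=u+t(v-u)$ with $v\in D(\Omega)$. The left-hand side is nonnegative for small $t>0$. Dividing by $t$ and letting $t\to0^+$, we obtain the inequality in \eqref{eq:OS}. The last assertion is \eqref{eq:H2}.
\end{proof}

This completes the proof of the main result. Notice that \eqref{eq:exp} does not use optimality, so $\mu+\alpha u$ is the reduced gradient at every $u\in D(\Omega)$. Also, $\mu$ is paired only with differences of admissible controls. It may therefore be replaced by the Riesz representative in $H^1_0(\Omega)$, respectively $H^2_0(\Omega)$, which is the one computed in \cite{BIM}.

Although we did not need the differentiability of $S$, it follows from Lemma \ref{lem:incr} because $V$ is arbitrary there.

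\begin{theorem}
\label{thm:diff}
If $\|u\|_\infty,\|\tilde u\|_\infty\le M$, then
$$
\|S(\tilde u)-S(u)+P\,\delta u\|\le B_M\,K\,C_\Omega\,\|\delta u\|^2 .
$$
In particular, $S:D(\Omega)\to L^2(\Omega)$ is Fr\'echet differentiable for the norm of $\cH$, relative to $D(\Omega)$, with $S'(u)=-P$.
\end{theorem}

\begin{proof}
Given $f\in L^2(\Omega)$, apply Lemmas \ref{lem:adj} and \ref{lem:incr} to the solution $V\in H^1_0(\Omega)$ of $-\Delta V=f$. Then $\|w\|_\infty\le KC_\Omega\|f\|$ and $(f,\delta U)=(V,\delta\rho)$. Using \eqref{eq:P} twice, we find
$$
(f,P\delta u)=(\nabla V,\nabla P\delta u)=a(V-p,P\delta u)=(Q\,\delta u,V-p)=(\rho w,\delta u).
$$
Thus \eqref{eq:rem} gives $|(f,\delta U+P\delta u)|\le B_MKC_\Omega\|f\|\,\|\delta u\|^2$ for every $f$, which is the estimate. The last assertion follows from (D).
\end{proof}

We remark that the same proof justifies the optimality conditions for the two other criteria of \cite{BIMS}. Replace the first term of $\hJ$ by $\frac12\|\rho-\rho_d\|^2$ with $\rho_d$ bounded, or by $\int_\Omega\rho\log(\rho/\rho_d)\,dx$ with $\log\rho_d$ bounded. At a local minimizer put $V=\rho-\rho_d$ or $V=\log(\rho/\rho_d)$, respectively. The increment of the first term is then
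$$
(V,\delta\rho)+\tfrac12\|\delta\rho\|^2\qquad\text{or}\qquad (V,\delta\rho)+\int_\Omega(\tilde\rho\,\ell-\delta\rho)\,dx .
$$
By \eqref{eq:log} and \eqref{eq:stab}, both equal $(V,\delta\rho)+O(\|\delta u\|^2)$. Hence \eqref{eq:OS} holds with this $V$.

Finally, we show that \eqref{eq:dPhi} cannot be replaced in \eqref{eq:OS} by multiplication by $\rho^2-\rho$. Consider case 1 with $\Omega=(0,1)$, for which $|\Omega|=1$ and $c_\Omega=\pi^{-2}<4$, and take $V\equiv1$. Then $\hJ(u)=1+\frac\alpha2\|u\|_\cH^2$, so the optimal control is $u=0$. With the pointwise expression, the inequality in \eqref{eq:OS} would force $(1-p)(\rho^2-\rho)=0$. The adjoint equation would then reduce to $-\Delta p=0$, so that $p=0$ and $\rho\equiv1$. By \eqref{eq:Phi}, $U$ would be constant, contradicting $-\Delta U=\rho$. With the true derivative we have $QV=0$, and \eqref{eq:OS} holds with $p=\mu=0$.

\section*{Conclusion}

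Existence of optimal external fields for Vlasov-Poisson equilibria, and the corresponding optimality system, were derived by testing one identity twice. The difference of the densities gave the stability estimate. The Laplacian of the adjoint state gave the first variation of the cost, with a remainder controlled by that estimate. The argument covers the three control classes of \cite{BIM} at once and places no restriction on the measure or the Poincar\'e constant of the domain. The iterative and numerical schemes of \cite{BIM} were not considered.

\end{document}
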